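\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{The Sharp Forgetting Rate of Multi-Step Molecular Switch Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solvable molecular switch model studied by Nurdin and Nijhuis forgets its past, under any input, at a rate no smaller than its slowest constant-bias relaxation rate $\nu$. This paper determines how much of that guarantee remains when the molecule has $n$ configurations instead of two. If no configuration is left at a rate above $\kappa$, then for small $\nu/\kappa$ the worst-case forgetting rate is $\nu\sqrt{\nu/\kappa}$ for $n=3$ and
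$$
\nu\left(\frac{\nu}{\kappa}\log\frac{\kappa}{\nu}\right)^{(n-2)^2/(n-1)}\quad\text{for } n\geq 4,
$$
up to factors that depend only on $n$. The lower bound holds for every kinetic scheme and every input. It is attained, including the logarithm, by a chain of reversible protonation steps under a periodic voltage. Equivalently, the results give the optimal merging rate of an $n$-state time-inhomogeneous Markov chain in terms of its instantaneous spectral gaps and jump rates.
\end{abstract}

\section{Main}

A physical device that processes time-varying signals must forget its initial state. The rate at which it does so sets the length of its transients and the age of the inputs that can still affect its output \cite{BC85}. The quantity that is easy to measure, however, is the rate of relaxation under a constant input. It is therefore useful to know what the second rate implies about the first.

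Nurdin and Nijhuis \cite{NN25} answer this question for a model of the dynamic molecular switch (DMS) of \cite{Wang22}. The model has a protonated and a non-protonated configuration, and at a constant bias $v$ it relaxes at a rate $K(v)$. They show that under any input it forgets at rate at least $\nu=\min_v K(v)$, and their convergence and fading memory theorems rest on this estimate. They also propose more general linear-in-the-state models as a subject for further work. The molecule itself suggests the first such model, since it can undergo six proton transfer steps, which the DMS model treats as one.

Here we consider switches with $n$ configurations, whose relaxation rate is at least $\nu$ at every constant bias and whose configurations are left at rates at most $\kappa$. We show that
\begin{enumerate}
\item[(i)] every such switch is convergent and has fading memory,
\item[(ii)] for $n\geq 3$, no positive forgetting rate can be guaranteed in terms of $\nu$ and $n$ alone,
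\item[(iii)] the best guarantee is of order $\kappa(\nu/\kappa)^{n-2+1/(n-1)}$, multiplied for $n\geq4$ by an explicit power of $\log(\kappa/\nu)$, and
\item[(iv)] the worst case already occurs for sequential protonation under a periodic input.
\end{enumerate}

These models are time-inhomogeneous Markov chains, for which forgetting is known as weak ergodicity or merging. Qualitative criteria for driven master equations are given in \cite{EK10}. Saloff-Coste and Z\'u\~niga \cite{SZ10} ask which hypotheses on the individual kernels lead to quantitative merging bounds. Spectral bounds are available when the kernels share a stationary distribution or when the relevant distributions vary little \cite{SZ10,SZ19,CB20}. This does not cover a switch, whose function depends on the bias moving its stationary distribution. It is also known that time dependence can slow a random walk exponentially in the number of vertices \cite{AKL08,OT11}, and that a driven positive system need not behave like any of its frozen or averaged versions \cite{FMC09}. These works do not determine the worst case in terms of $\nu$ and $\kappa$.

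The closest general bounds that we know come from the theory of consensus \cite{Moreau04,CMA08,AB07,CFN14}. They assume that at each time the transitions whose weight exceeds a threshold contain a rooted spanning tree. Charron-Bost, F\"ugger and Nowak \cite[Lemma 6 and Corollary 3]{CFN14} show that $n-1$ such steps contract by an amount equal to the $(n-1)$th power of the threshold. In the present setting this type of argument leads to a rate of order $\kappa(\nu/\kappa)^{n-1}$. For the spanning tree hypothesis the exponent $n-1$ cannot be lowered, as a time-independent walk against a strong drift shows. We find that a spectral gap gives a strictly smaller exponent, and we determine it.

The proof of the lower bound uses two known tools: sorting the entries of a solution, as in \cite{HT13}, and the eigentime identity \cite{AF02}. Together they show that whenever an input pushes back probability that has begun to leak, it must open a shorter route for the leak. The example, which is analyzed through the duality of birth-and-death chains \cite{Siegmund76}, pushes probability back at the least cost that this constraint allows.

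\section{Results}
\label{sec:results}

We first describe the model and a consequence of its behavior at constant bias. We then state the forgetting rate, the example that attains it, and the discrete-time versions of both. The proofs are given in the Methods section.

\textbf{Notation.} Probability vectors are rows, observables are columns, and $\one$ is the column of ones. For $x\in\mathbb{R}^n$ let $\osc x=\max_i x_i-\min_i x_i$. The Lebesgue measure of a set $X$ of times is $|X|$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from one occurrence to the next.

\subsection{Mathematical model of a multi-step switch}

Let $\mathcal{D}$ be a compact interval of voltages. An input is a measurable function $V:\mathbb{R}\to\mathcal{D}$. A \emph{switch with $n$ configurations} is given by Lipschitz rates $k_{ij}:\mathcal{D}\to[0,\infty)$ for the transitions $i\to j$, $i\neq j$. Its rate matrix $Q(v)$ has off-diagonal entries $k_{ij}(v)$ and zero row sums, and the probabilities of the configurations obey
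\begin{equation}
\dot P_t=P_tQ(V_t). \label{eq:master}
\end{equation}
The switch is \emph{sequential} if $k_{ij}=0$ for $|i-j|>1$. This describes a molecule that binds or releases one proton at a time.

Write the eigenvalues of $Q(v)$, with multiplicity, as $0,-\mu_1(v),\ldots,-\mu_{n-1}(v)$. The relaxation rate, or spectral gap, at the constant bias $v$ is
$$
K(v)=\min_i \operatorname{Re}\mu_i(v).
$$

\begin{definition}
For $0<\nu\leq\kappa/2$, the class $\mathcal{M}_n(\nu,\kappa)$ consists of the switches with $n$ configurations such that $K(v)\geq\nu$ and $\sum_{j\neq i}k_{ij}(v)\leq\kappa$ for all $v\in\mathcal{D}$ and all $i$.
\end{definition}

For $s\leq t$ let $\Phi_{s,t}$ be the transition matrix of \eqref{eq:master}, so that $P_t=P_s\Phi_{s,t}$. Dependence on the initial state is measured by the Dobrushin coefficient
$$
\theta(\Phi)=\tfrac12\max_{i,j}\sum_l|\Phi_{il}-\Phi_{jl}|=\max\{\osc(\Phi x):\osc x\leq 1\}.
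$$
The DMS is the case $n=2$. There $K=k_{12}+k_{21}$, and the estimate used in \cite{NN25} reads
\begin{equation}
\theta(\Phi_{s,t})=\exp\left(-\int_s^tK(V_\tau)\,d\tau\right)\leq e^{-\nu(t-s)}. \label{eq:two}
\end{equation}
From now on $n\geq3$, and we set
$$
\Lambda=\Lambda_n(\nu,\kappa)=
\begin{cases}
\nu\sqrt{\nu/\kappa}, & n=3,\\[4pt]
\nu\left(\dfrac{\nu}{\kappa}\log\dfrac{\kappa}{\nu}\right)^{(n-2)^2/(n-1)}, & n\geq4.
\end{cases}
$$

\subsection{Constant-bias properties}

The hypothesis $K\geq\nu$ enters the lower bound only through the following lemma.

\begin{lemma}
\label{lem:frozen}
Let $Q$ be an $n\times n$ rate matrix with spectral gap at least $\nu$, let $\delta=\nu/(2n)$, and let $y\in\mathbb{R}^n$ satisfy $y_1\leq\cdots\leq y_n$. There is an index $r\in\{1,\ldots,n\}$ such that
\begin{align}
\max_{l\leq j}\,(Qy)_l&\geq\delta(y_{j+1}-y_1) &&\text{for } 1\leq j<r, \tag{$U_j$}\\
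\max_{l\geq j}\,(-Qy)_l&\geq\delta(y_n-y_{j-1}) &&\text{for } r<j\leq n. \tag{$D_j$}
\end{align}
\end{lemma}

Under the flow $\dot y=Qy$, inequality $(U_j)$ says that $y_{j+1}$ pulls up one of the entries below it. If $y_j$ is falling, the pull must skip $y_j$ and act on a lower entry. This is the shorter route mentioned above.

\subsection{Convergence and fading memory properties of multi-step switches}

The first main result takes the place of \eqref{eq:two}.

\begin{theorem}
\label{thm:lower}
There is a constant $c_n>0$ such that, for every switch in $\mathcal{M}_n(\nu,\kappa)$, every input and all $s\leq t$,
$$
\theta(\Phi_{s,t})\leq 2e^{-c_n\Lambda(t-s)}.
$$
\end{theorem}

As in \cite{BC85,NN25}, a weighting function $w:(-\infty,0]\to(0,1]$ that tends to $0$ at $-\infty$ defines the norm $\|V\|_w=\operatorname*{ess\,sup}_{\tau\leq0}w_\tau|V_\tau|$. A functional of the past input has fading memory if it is continuous in this norm.

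\begin{corollary}
\label{cor:fm}
For every switch in $\mathcal{M}_n(\nu,\kappa)$ and every input, \eqref{eq:master} has exactly one probability-valued solution $\overline P$ defined on all of $\mathbb{R}$, and $P\Phi_{s,t}\to\overline P_t$ as $s\to-\infty$ for every probability vector $P$. For any readout $h\in\mathbb{R}^n$, the functional $F(V)=\overline P_0h$ is Lipschitz in $\|\cdot\|_w$ whenever
$$
\int_{-\infty}^0\frac{e^{c_n\Lambda\tau}}{w_\tau}\,d\tau<\infty.
$$
\end{corollary}

The second main result shows that $\Lambda$ is the correct order.

\begin{theorem}
\label{thm:example}
There are constants $\varepsilon_n,C_n>0$ with the following property. If $\nu\leq\varepsilon_n\kappa$, there exist
\begin{itemize}
\item a sequential switch in $\mathcal{M}_n(\nu,\kappa)$ whose $2(n-1)$ rates are strictly positive polynomials on $\mathcal{D}=[0,1]$, and
\item a periodic input $V^*$ that is constant between consecutive multiples of $3/\kappa$,
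\end{itemize}
such that the following holds for every $t\geq0$. Let $V^0$ and $V^1$ equal the constants $0$ and $1$, respectively, before time $-t$, and let both equal $V^*$ afterwards. For the readout $h=(0,1,\ldots,n-1)^{\top}$,
\begin{equation}
F(V^1)-F(V^0)\geq\tfrac14e^{-C_n\Lambda t}. \label{eq:retain}
\end{equation}
In particular, $\theta(\Phi_{-t,0})\geq e^{-C_n\Lambda t}/(4n)$ under the input $V^*$.
\end{theorem}

Here $F$ is the mean number of bound protons. A bit written by a constant voltage is thus kept for a time of order $1/\Lambda$ by a waveform that does not depend on the bit, although every constant voltage erases it at rate at least $\nu$.

\begin{corollary}
\label{cor:weights}
The functional $F$ of Theorem \ref{thm:example} is not Lipschitz for the weight $w_\tau=e^{\gamma\tau}$ when $\gamma>C_n\Lambda$.
\end{corollary}

\begin{remark}
The fading memory proof in \cite{NN25} gives a Lipschitz bound whenever $e^{\nu\tau}/w_\tau$ is integrable, for example when $w_\tau=e^{\nu\tau/2}$. By Corollary \ref{cor:weights}, this bound does not extend to any $n\geq3$. The threshold concerns the Lipschitz property. Continuity alone holds for every exponential weight, by \eqref{eq:duhamel} below and dominated convergence.
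\end{remark}

\subsection{Discrete-time dynamics}

As in \cite{NN25}, a switch is operated in discrete time by holding the input constant on each interval $[kT_s,(k+1)T_s)$, where $T_s$ is the sampling time. When the sampling resolves the fastest transitions, this restriction does not change the worst case.

\begin{corollary}
\label{cor:dt}
Let $T_s\leq1/\kappa$ and $\nu\leq\varepsilon_n\kappa/2$. Every switch in $\mathcal{M}_n(\nu,\kappa)$ satisfies $\theta(\Phi_{-kT_s,0})\leq2e^{-c\Lambda T_sk}$ for all input sequences and all $k\geq0$. Some sequential switch in this class satisfies $\theta(\Phi_{-kT_s,0})\geq c\,e^{-C\Lambda T_sk}$ for a periodic input sequence and all $k\geq0$.
\end{corollary}

\section{Discussion}

Theorems \ref{thm:lower} and \ref{thm:example} show that a time-varying input can lengthen the memory of a switch, relative to $1/\nu$, by a factor of order $\nu/\Lambda$ and by no more. Table \ref{tab} lists the power of $\kappa/\nu$ in this factor. The last column corresponds to six proton transfer steps.

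\begin{table}[h]
\caption{Exponent of $\kappa/\nu$ in the worst-case lengthening of memory}
\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
Number of configurations $n$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline\hline
Spanning tree bound, $n-2$ & 0 & 1 & 2 & 3 & 4 & 5\\ \hline
Sharp value, $(n-2)^2/(n-1)$ & 0 & $1/2$ & $4/3$ & $9/4$ & $16/5$ & $25/6$\\ \hline
\end{tabular}
\end{center}
\end{table}

The formula can be read off from the example. Take $\kappa=1$ and $n\geq4$. For most of each period the stored bit is protected by $n-1$ steps in series, each of rate about $\nu$. A wait of length $T$ then loses a fraction of about $(\nu T)^{n-1}$. The input next returns the probability that has moved part of the way. This takes a time of order $L=\log(1/\nu)$, during which one step is in effect bypassed, and so it costs about $(\nu L)^{n-2}$. The two losses are equal when $\nu T=(\nu L)^{(n-2)/(n-1)}$, and the loss per unit time is then $\Lambda$. Theorem \ref{thm:lower} shows that branched or cyclic schemes, driven in any manner, improve on this strategy by at most a constant factor.

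For data-driven modeling, the results mean that constant-bias relaxation rates certify a forgetting rate of $\nu$ for a device with two configurations, but only a rate of order $\Lambda$ for a device with more. Two limitations should be noted. The constants depend on $n$ and have not been optimized. Also, the rates in the example are designed for the purpose, and we do not claim that the molecule of \cite{Wang22} attains the bound. The worst case among switches with Marcus rates remains open.

\section{Methods}
\label{sec:methods}

This section contains the proofs, in the order in which the results were stated. Both main proofs use the following quantities, defined for a small $\delta>0$. Let $L=1$ if $n=3$ and $L=\log(1/\delta)$ if $n\geq4$. Define $\Gamma$, $T$ and $\lambda$ by
\begin{equation}
\Gamma=(\delta L)^{n-2}=(\delta T)^{n-1},\qquad \lambda=\Gamma/T=\delta(\delta L)^{(n-2)^2/(n-1)}. \label{eq:scales}
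\end{equation}
With $\beta=1/(2n-2)$ we have $T=\delta^{-2\beta}L^{1-2\beta}$. For small $\delta$, $T$ is large, $4\delta T\leq1$ and $\Gamma\leq\delta$. If $\delta$ is a constant multiple of $\nu/\kappa$ and is small, then $c\Lambda\leq\kappa\lambda\leq C\Lambda$.

\subsection{Proof of Lemma \ref{lem:frozen}}

Adding $\sigma>0$ to every transition rate adds $n\sigma$ to every $\mu_i$, as one sees by letting $Q$ act on $\mathbb{R}^n/\mathbb{R}\one$. The claimed inequalities are closed conditions and $r$ has finitely many possible values. By letting $\sigma\to0$, we may therefore assume that all rates are positive.

Let $\pi$ be the stationary distribution and $H_{ik}$ the mean hitting time of $k$ from $i$. The matrix $Z=\int_0^\infty(e^{tQ}-\one\pi)\,dt$ satisfies $QZ=\one\pi-I$ and $Z\one=0$. The first relation shows that $(Z_{kk}-Z_{ik})/\pi_k$ solves the linear equations that determine $H_{ik}$. The second then gives the eigentime identity
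\begin{equation}
\sum_k\pi_kH_{ik}=\operatorname{tr}Z=\sum_{l=1}^{n-1}\frac1{\mu_l}\leq\frac n\nu\qquad\text{for every } i. \label{eq:eigentime}
\end{equation}

Let $r$ be the least index with $\pi_1+\cdots+\pi_r\geq1/2$. Fix $j<r$, and put $M=\max_{l\leq j}(Qy)_l$ and $\phi_i=\min\{y_i,y_{j+1}\}$. Note that $M\geq(Qy)_1\geq0$. We have $(Q\phi)_i\leq(Qy)_i$ for $i\leq j$ and $(Q\phi)_i\leq0$ for $i>j$, so every entry of $Q\phi$ is at most $M$. Dynkin's formula gives
$$
y_{j+1}-y_1=\phi_k-\phi_1\leq MH_{1k}\qquad\text{for } k>j.
$$
These indices $k$ carry at least half of the mass of $\pi$. Multiplying by $\pi_k$, summing and using \eqref{eq:eigentime} gives $(U_j)$. If $j>r$, the indices $k<j$ carry at least half of the mass, and the same argument applied to $-y$ gives $(D_j)$.

\subsection{Proof of Theorem \ref{thm:lower}}

Rescale time so that $\kappa=1$, and put $\delta=\nu/(2n)$. We may assume that $\delta$ is smaller than any prescribed constant depending on $n$, since otherwise we can decrease $\nu$ by a bounded factor.

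Fix a terminal time $t_*$ and let $x(t)=\Phi_{t_*-t,t_*}x(0)$ for $t\geq0$. Then
\begin{equation}
\dot x(t)=Q(V_{t_*-t})x(t), \label{eq:backward}
\end{equation}
and it suffices to show that $\osc x(t)\leq2e^{-c\lambda t}\osc x(0)$.

Let $y_1(t)\leq\cdots\leq y_n(t)$ be the entries of $x(t)$ in increasing order. These functions are Lipschitz. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, at almost every time, we can relabel the configurations so that $x=y$ and $\dot y=Qy$. We disregard the remaining null set. Since exit rates are at most $1$,
\begin{equation}
-(y_j-y_1)\leq\dot y_j\leq y_n-y_j. \label{eq:speed}
\end{equation}
In particular, $y_1$ is nondecreasing and $y_n$ is nonincreasing. Lemma \ref{lem:frozen} holds at each time with $\dot y$ in place of $Qy$, and from now on $(U_j)$ and $(D_j)$ are understood in this way. The \emph{reflection} $x\mapsto\one-x$ preserves \eqref{eq:backward}, replaces $y_j$ by $1-y_{n+1-j}$, and exchanges $(U_j)$ with $(D_{n+1-j})$.

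Call a time \emph{rising} if $(U_1),\ldots,(U_{n-1})$ all hold, and let $N$ be the set of other times. By Lemma \ref{lem:frozen}, $(D_n)$ holds on $N$. For $2\leq j\leq n-1$, let $E_j$ be the set of rising times at which $\dot y_j<0$. At such a time the maximum in $(U_j)$ is not attained at $l=j$, so
\begin{equation}
\max_{l\leq j-1}\dot y_l\geq\delta(y_{j+1}-y_1)\qquad\text{on } E_j. \label{eq:skip}
\end{equation}
Let $B=N\cup E_2\cup\cdots\cup E_{n-1}$. Every time outside $B$ is rising and has $\dot y_1,\ldots,\dot y_{n-1}\geq0$.

A set $X$ \emph{precedes} a set $X'$ if $\sup X\leq\inf X'$. The \emph{halves} of a set are two parts of equal measure, of which the first precedes the second. We need three estimates. The first passes a lower bound down through the sorted entries.

\begin{lemma}
\label{lem:ladder}
Let $J$ be a compact interval with $\delta|J|\leq1$ on which $y_1\geq0$. Let $1\leq j\leq n-1$ and $\alpha\geq0$, and let $X,X'\subset J$ with $X$ preceding $X'$. Suppose that
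\begin{enumerate}
\item[(a)] $\dot y_1,\ldots,\dot y_j\geq0$ on $J$ outside a set $S$ with $|S|\leq\rho$,
\item[(b)] $\max_{l\leq j}\dot y_l\geq\delta(\alpha-y_1)$ on $X$,
\item[(c)] $(U_i)$ holds on $X'$ for all $i<j$.
\end{enumerate}
Then, for $1\leq i\leq j$ and all $t\in J$ with $t\geq\sup X'$,
$$
y_i(t)\geq c\,e^{-\rho}\alpha\,\delta|X|\,(\delta|X'|)^{j-i}.
$$
\end{lemma}

\begin{proof}
Let $s=\min J$, $\psi(t)=|S\cap[s,t]|+\delta(t-s)$ and $u_l=e^{\psi}y_l$. Then $0\leq\psi\leq\rho+1$ and
$$
\dot u_l=e^\psi(\dot y_l+1_Sy_l+\delta y_l)\geq e^\psi(\dot y_l+\delta y_1).
$$
By \eqref{eq:speed}, $\dot y_l\geq-y_l$. With (a), this shows that $u_1,\ldots,u_j$ are nondecreasing. Hence $\sum_{l\leq j}\dot u_l\geq\delta\alpha$ on $X$, and $\sum_{l\leq i}\dot u_l\geq\delta u_{i+1}$ on $X'$ for $i<j$.

Since $nu_i\geq\sum_{l\leq i}u_l\geq0$, we get $u_j\geq\alpha\delta|X|/n$ after $X$. Divide $X'$ into $n$ consecutive parts of equal measure. Integrating over the $k$th part gives, by induction on $k<j$,
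$$
u_{j-k}\geq\frac{\alpha\delta|X|}{n}\left(\frac{\delta|X'|}{n^2}\right)^k
$$
after that part. Finally, $y_i\geq e^{-\rho-1}u_i$.
\end{proof}

The second estimate saves one power of $\delta$ by using \eqref{eq:skip}.

\begin{lemma}
\label{lem:skip}
Let $J$ be a compact interval with $\delta|J|\leq1$ and $|B\cap J|\leq\rho$, and let $3\leq p\leq n$. Suppose that $y_1\geq0$ and $y_p\geq\alpha\geq0$ on $J$, and that $J\cap(E_2\cup\cdots\cup E_{p-1})$ has measure at least $1$. Then
$$
y_1(\max J)\geq c\,e^{-2\rho}\alpha\,\delta^{p-2}.
$$
\end{lemma}

\begin{proof}
Divide the given set into three consecutive parts of equal measure. All of its times are rising. Apply Lemma \ref{lem:ladder} with $j=p-1$ to the halves of the first part. It gives $y_i\geq ce^{-\rho}\alpha\delta^{p-i}$ on the rest of $J$ for $i<p$, and for $i=p$ this holds by assumption.

For some $k$ with $2\leq k\leq p-1$, the second part meets $E_k$ in a set $X$ of measure at least $1/(3n)$. Let $X'$ be the third part. By \eqref{eq:skip}, Lemma \ref{lem:ladder} applies with $j=k-1$ and with $ce^{-\rho}\alpha\delta^{p-k-1}$ in place of $\alpha$. Its conclusion for $i=1$ is the claim.
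\end{proof}

The third estimate applies when neither extreme entry is isolated from a cluster formed by all the others.

\begin{lemma}
\label{lem:balanced}
Let $z=\min\{y_{n-1}-y_1,\;y_n-y_2\}$. For every $t\geq0$,
$$
\osc x(t+1)\leq\osc x(t)-c\,\delta^{n-2}z(t).
$$
\end{lemma}

\begin{proof}
Subtract a constant so that $y_1(t)=0$, and let $J=[t,t+1]$. Some index $r$ satisfies the conclusion of Lemma \ref{lem:frozen} on a subset of $J$ of measure at least $1/n$. Let $X,X'$ be the halves of this subset. By \eqref{eq:speed}, $y_p\geq y_p(t)/e$ on $J$ for every $p$. For $2\leq p\leq r$, Lemma \ref{lem:ladder} with $S=J$ and $j=p-1$ therefore gives
$$
y_1(t+1)-y_1(t)\geq c\,\delta^{p-1}\bigl(y_p(t)-y_1(t)\bigr).
$$
By reflection, for $r\leq p\leq n-1$,
$$
y_n(t)-y_n(t+1)\geq c\,\delta^{n-p}\bigl(y_n(t)-y_p(t)\bigr).
$$
If $r=n$, use the first inequality with $p=n-1$. If $r=1$, use the second with $p=2$. Otherwise add the two with $p=r$.
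\end{proof}

We now combine these estimates.

\begin{lemma}
\label{lem:window}
There is a constant $\eta>0$, depending only on $n$, such that the following holds for all sufficiently small $\delta$. If $y_1(0)=0$ and $y_n(0)=1$, then $\osc x(\tau)\leq1-\eta\lambda\tau$ for some $\tau\in[1,4T]$.
\end{lemma}

\begin{proof}
Let $G=1-\osc x=y_1+(1-y_n)$. This function is nondecreasing and is unchanged by reflection. Let $\eta\leq1/16$, and suppose that
\begin{equation}
G(\tau)<\eta\lambda\tau\qquad\text{for all }\tau\in[1,4T]. \label{eq:contra}
\end{equation}
Then $G<4\eta\Gamma\leq\delta/4$ on $[0,4T]$. We will show that $G(4T)\geq c\Gamma$ with $c$ independent of $\eta$, which is a contradiction for small $\eta$.

On $[0,4T]$ we have $y_1\leq\delta/4$ and $y_n\geq1-\delta/4\geq3/4$. At a time of $N$ with $y_{n-1}\leq1/2$, inequality $(D_n)$ gives $-\dot y_n\geq\delta/4$. Hence
\begin{equation}
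|N\cap J|\leq1\quad\text{for every interval } J\subset[0,4T]\text{ on which } y_{n-1}\leq\tfrac12. \label{eq:N}
\end{equation}
Call a time in $[0,4T]$ \emph{balanced} if $y_2\leq1/2\leq y_{n-1}$. At such a time $z\geq1/4$. An interval without balanced times is covered by the disjoint open sets $\{y_{n-1}<1/2\}$ and $\{y_2>1/2\}$, so after a possible reflection $y_{n-1}<1/2$ throughout it. Whenever we reflect, the sets $N$, $E_j$ and $B$ refer to the reflected solution.

\medskip
\emph{Step 1: a first bound, and the case $n=3$.} Suppose that $y_{n-1}\leq1/2$ on $[0,\tau]$, where $4\leq\tau\leq4T$. We claim that
\begin{equation}
G(\tau)\geq c\,\delta^{n-2}\qquad\text{or}\qquad y_i(\tau)\geq c(\delta\tau)^{n-i}\ \text{ for all } i<n. \label{eq:alt}
\end{equation}
If $|B\cap[0,\tau]|\geq2$, take an initial interval $J$ with $|B\cap J|=2$. By \eqref{eq:N}, Lemma \ref{lem:skip} applies with $p=n$ and $\alpha=3/4$, and it gives the first alternative. Otherwise, apply Lemma \ref{lem:ladder} with $j=n-1$ and $\alpha=3/4$ to the halves of $[0,\tau]\setminus B$. This gives the second alternative.

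For $n=3$ we have $\Gamma=\delta=(\delta T)^2$. If $[0,T]$ contains a balanced time, Lemma \ref{lem:balanced} gives $G(T+1)\geq c\Gamma$. If not, \eqref{eq:alt} with $\tau=T$ gives $G(T)\geq c\Gamma$. From now on $n\geq4$.

\medskip
\emph{Step 2: choice of an interval.} Put $\rho_*=\beta L/4$. We find an interval $J=[t_0,t_1]\subset[0,4T]$ such that, after a possible reflection,
\begin{equation}
y_{n-1}\leq\tfrac12\ \text{ on } J,\qquad y_{n-1}(t_0)\geq c\,\delta^{1-\beta}, \label{eq:J}
\end{equation}
and either $|J|\geq2T$ or $|B\cap J|\geq\rho_*$.

Suppose first that $[0,3T]$ has no balanced time. We may assume that $y_{n-1}<1/2$ there. Take $t_0=\delta^{-\beta}\leq T$ and $t_1=3T$. By \eqref{eq:contra},
$$
G(t_0)\leq\lambda t_0=\delta^{n-2+\beta}L^{n-3+2\beta}.
$$
For small $\delta$ this excludes the first alternative in \eqref{eq:alt} at $\tau=t_0$. The second alternative gives \eqref{eq:J}, and $|J|\geq2T$.

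Suppose next that some time $s\leq3T$ is balanced. If $z\geq\delta^\beta$ throughout $[s,s+T]$, then $\lfloor T\rfloor$ applications of Lemma \ref{lem:balanced} give $G(4T)\geq c\delta^{n-2-\beta}$. This exceeds $\Gamma$ for small $\delta$, which is impossible. So $z(t_1)<\delta^\beta$ for some $t_1\in[s,4T]$, and after a possible reflection $y_{n-1}(t_1)\leq2\delta^\beta$. The time $s$ is still balanced, so there is a last time $t_0\in[s,t_1]$ at which $y_{n-1}=1/2$. Then \eqref{eq:J} holds. By \eqref{eq:speed} and the definition of $B$,
\begin{equation}
\dot y_{n-1}\geq-1_B\,y_{n-1}. \label{eq:decay}
\end{equation}
The fall from $1/2$ to $2\delta^\beta$ therefore requires $|B\cap J|\geq\beta L-\log4\geq\rho_*$.

In either case, if $|B\cap J|>\rho_*$, decrease $t_1$ until equality holds. We then have \eqref{eq:J} and $|B\cap J|\leq\rho_*$, and either $|B\cap J|=\rho_*$ or $|J|\geq2T$.

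\medskip
\emph{Step 3: the lower entries seldom fall on $J$.} By \eqref{eq:J} and \eqref{eq:decay}, $y_{n-1}\geq ce^{-\rho_*}\delta^{1-\beta}$ on $J$. If $J\cap(E_2\cup\cdots\cup E_{n-2})$ had measure at least $1$, Lemma \ref{lem:skip} with $p=n-1$ would give
$$
G(t_1)\geq c\,e^{-3\rho_*}\delta^{1-\beta}\delta^{n-3}=c\,\delta^{n-2-\beta/4}.
$$
This again exceeds $\Gamma$ for small $\delta$. With \eqref{eq:N}, it follows that
$$
S=J\cap(N\cup E_2\cup\cdots\cup E_{n-2})\quad\text{satisfies}\quad|S|\leq2.
$$
Thus hypothesis (a) of Lemma \ref{lem:ladder} holds with $j=n-2$ and $\rho=2$. By \eqref{eq:skip}, hypothesis (b) holds on $E_{n-1}\cap J$ with $\alpha=3/4$. Consequently,
\begin{equation}
y_1(t_1)\geq c\,\delta|X|\,(\delta|X'|)^{n-3} \label{eq:final}
\end{equation}
whenever $X\subset E_{n-1}\cap J$ precedes $X'\subset J\setminus N$.

\medskip
\emph{Step 4: conclusion.} If $|B\cap J|=\rho_*$, then $|E_{n-1}\cap J|\geq\rho_*-2\geq cL$. Applying \eqref{eq:final} to the halves of this set gives $y_1(t_1)\geq c(\delta L)^{n-2}=c\Gamma$.

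Otherwise $|J|\geq2T$. Let $J_1,J_2$ be the halves of $J$. If $|E_{n-1}\cap J_1|\geq1$, take $X=E_{n-1}\cap J_1$ and $X'=J_2\setminus N$ in \eqref{eq:final}. Since $n\geq4$, we have $(\delta T)^2\leq(\delta L)^{4/3}\leq\delta$ for small $\delta$, and so
$$
y_1(t_1)\geq c\,\delta(\delta T)^{n-3}\geq c(\delta T)^{n-1}=c\Gamma.
$$
If $|E_{n-1}\cap J_1|<1$, then $|B\cap J_1|\leq3$. Apply Lemma \ref{lem:ladder} on $J_1$, with $j=n-1$ and $\alpha=3/4$, to the halves of $J_1\setminus B$. As $y_1$ is nondecreasing, $y_1(t_1)\geq c(\delta T)^{n-1}=c\Gamma$. In every case $G(4T)\geq c\Gamma$.
\end{proof}

Equation \eqref{eq:backward} is preserved by adding a constant to $x$ and by scaling $x$. Lemma \ref{lem:window} can therefore be applied repeatedly to any nonconstant solution. It yields times $0=\tau_0<\tau_1<\cdots$, with increments in $[1,4T]$, such that $\osc x(\tau_k)\leq e^{-\eta\lambda\tau_k}\osc x(0)$. Since $\osc x$ is nonincreasing,
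$$
\osc x(t)\leq e^{4\eta\Gamma}e^{-\eta\lambda t}\osc x(0)\leq2e^{-\eta\lambda t}\osc x(0).
$$
This proves the theorem.

\subsection{Proof of Corollary \ref{cor:fm}}

For fixed $t$, the images of the probability simplex under $\Phi_{s,t}$ are compact and decrease as $s\to-\infty$. By Theorem \ref{thm:lower} their diameters tend to zero, so they have a single common point $\overline P_t$. These points form a solution. The value at $t$ of any probability-valued solution on $\mathbb{R}$ lies in all of the images, which gives uniqueness.

Let $\Phi$ correspond to the input $V$ and $\overline P'$ to the input $V'$. The function $\tau\mapsto\overline P'_\tau\Phi_{\tau,0}h$ equals $F(V')$ at $\tau=0$ and tends to $F(V)$ as $\tau\to-\infty$. Its derivative is $\overline P'_\tau(Q(V'_\tau)-Q(V_\tau))\Phi_{\tau,0}h$. The rates are Lipschitz and the rows of $Q$ sum to zero, so there is a constant $A$ with $\|(Q(v')-Q(v))x\|_\infty\leq A|v-v'|\osc x$ for all $x$. Theorem \ref{thm:lower} now gives
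\begin{equation}
|F(V)-F(V')|\leq2A\osc h\int_{-\infty}^0e^{c_n\Lambda\tau}|V_\tau-V'_\tau|\,d\tau. \label{eq:duhamel}
\end{equation}
The claim follows because $|V_\tau-V'_\tau|\leq\|V-V'\|_w/w_\tau$ almost everywhere.

\subsection{Proof of Theorem \ref{thm:example}}

Let $m=n-1$ and label the configurations $0,\ldots,m$. For $0\leq k<m$, let $a_k$ be the rate of $k+1\to k$ and $b_k$ the rate of $k\to k+1$. Rates with other indices are zero. Under \eqref{eq:backward}, the differences $g_k=x_{k+1}-x_k$ satisfy
\begin{equation}
\dot g_k=a_{k-1}g_{k-1}-(a_k+b_k)g_k+b_{k+1}g_{k+1},\qquad 0\leq k<m. \label{eq:gaps}
\end{equation}
This system preserves nonnegativity, and $\sum_{k<m}g_k$ is nonincreasing along nonnegative solutions. Its matrix represents $Q$ on $\mathbb{R}^n/\mathbb{R}\one$, so its eigenvalues are $-\mu_1,\ldots,-\mu_m$. We regard $g_k$ as a mass at site $k$ that moves to $k+1$ at rate $a_k$ and to $k-1$ at rate $b_k$.

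\medskip
\emph{Step 1: the rate matrices.} Fix a small $\delta>0$ and define the following matrices.
\begin{itemize}
\item $W$ has $a_i=\delta$ and $b_i=0$ for $0\leq i<m$.
\item $W'$ has $a_i=0$ and $b_i=\delta$ for $0\leq i<m$.
\item For $1\leq k<m$ and $\delta\leq q\leq1$, the matrix $R_{k,q}$ agrees with $W$ except that
$$
a_{k-1}=q,\qquad b_k=1,\qquad a_k=\delta/q.
$$
\end{itemize}
Both $W$ and $W'$ have gap $\delta$. For $R_{k,q}$, the matrix of \eqref{eq:gaps} is block triangular. Its diagonal blocks are scalars $-\delta$ and the block
$$
\begin{pmatrix}-a_{k-1}&b_k\\ a_{k-1}&-a_k-b_k\end{pmatrix}.
$$
This block has real eigenvalues, determinant $\delta$ and trace in $[-3,0)$. So $R_{k,q}$ has gap at least $\delta/3$.

The same bound holds along the path from $R_{k,q}$ to $W$ that first lowers $b_k$ to $0$ and then lowers $a_{k-1}$ and $a_k$ to $\delta$. The segment from $W$ to $W'$ is $\delta$ times a fixed compact family of matrices with positive gap, because its interior points are irreducible. Thus any finite collection of the matrices above lies on a continuous path $Q(v)$, $v\in[0,1]$, of sequential rate matrices with
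\begin{equation}
Q(0)=W,\qquad Q(1)=W',\qquad K(v)\geq2c_0\delta,\qquad\text{exit rates at most } 2. \label{eq:path}
\end{equation}
Here $c_0>0$ depends only on $n$.

\medskip
\emph{Step 2: a cycle that loses little mass.} Put $\Delta=\delta L$ and $\epsilon=\delta T$, so that $\epsilon^m=\Delta^{m-1}=\Gamma$. The cycle begins by applying $W$ for time $\lceil T\rceil$. For $n=3$ it then applies $R_{1,\epsilon}$ for one unit of time. For $n\geq4$ it continues with stages $k=1,\ldots,m-1$, in this order. Stage $k$ applies
$$
R_{k,1},\ R_{k,1/2},\ \ldots,\ R_{k,2^{1-\ell}}
$$
for one unit of time each, where $\ell=\lceil\log_2(1/\delta)\rceil$. Note that $2^{-\ell}\leq\delta<2^{1-\ell}$ and $\delta\ell\leq C\Delta$.

Throughout the cycle $b_0=0$, so mass is lost only from site $m-1$. Let $g_m$ be the mass lost since the start of the cycle, and put $S_i=g_i+\cdots+g_m$. Then $S_0$ is constant and
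$$
\dot S_i=a_{i-1}g_{i-1}-b_ig_i,\qquad 1\leq i\leq m.
$$
In particular, for a nonnegative solution,
\begin{equation}
\dot S_i\leq\delta S_{i-1}\qquad\text{whenever } a_{i-1}=\delta. \label{eq:slow}
\end{equation}
Call a nonnegative vector $(g_0,\ldots,g_{m-1})$ \emph{admissible} if its sum is $1$ and $g_i+\cdots+g_{m-1}\leq\epsilon^i$ for $1\leq i<m$. We claim that, for small $\delta$, one cycle takes an admissible vector to an admissible vector multiplied by a factor of at least $1-C\Gamma$.

For $n=3$ we have $\epsilon=\sqrt\delta$ and $\Gamma=\delta$. In this case only, we weaken the admissibility condition to $g_1\leq4\epsilon$. Under $W$, $g_1$ stays at most $6\epsilon$. Under $R_{1,\epsilon}$ we have $\dot g_1\leq\epsilon-g_1$, so $g_1$ stays at most $6\epsilon$ and ends at most $(6/e+1)\epsilon<3.3\epsilon$. The mass lost is at most $6\epsilon(\delta\lceil T\rceil+\epsilon)\leq18\delta$. This proves the claim for $n=3$.

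Let $n\geq4$. Under $W$, induction on $i$ in \eqref{eq:slow} gives
$$
S_i\leq C\epsilon^i=C\Delta^{i-i/m}\leq C\Delta^{i-1},\qquad 1\leq i\leq m.
$$
We show by induction on $k$ that, at the start of stage $k$,
\begin{equation}
S_i\leq C\Delta^i\quad(0\leq i<k),\qquad S_i\leq C\Delta^{i-1}\quad(k\leq i\leq m). \label{eq:stage}
\end{equation}
Here $k=m$ stands for the end of the cycle. The case $k=1$ has just been proved.

Assume \eqref{eq:stage} for some $k<m$, and let $t\in[0,\ell]$ be the time since the start of stage $k$. Inequality \eqref{eq:slow} holds for $1\leq i<k$, so the bounds $S_i\leq C\Delta^i$ for $i<k$ persist throughout the stage, with a larger constant. In particular, $g_{k-1}$ and $g_k$ are at most $A=C\Delta^{k-1}$. The current value of $q$ satisfies $2^{-t}\leq q\leq2^{1-t}$, so \eqref{eq:gaps} gives $\dot g_k\leq2^{1-t}A-g_k$. Therefore
$$
g_k(t)\leq Ae^{-t}+\frac{2A}{1-\log2}\,2^{-t}\leq8A\,2^{-t}\leq8Aq.
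$$
It follows that $\dot S_{k+1}=(\delta/q)g_k\leq8A\delta$, and so $S_{k+1}\leq C\Delta^k$ throughout the stage. For $i\geq k+2$, inequality \eqref{eq:slow} again applies and gives $S_i\leq C\Delta^{i-1}$. At the end of the stage $g_k\leq8A\delta$, whence $S_k=g_k+S_{k+1}\leq C\Delta^k$. This is \eqref{eq:stage} for $k+1$.

At the end of the cycle, the mass lost is $S_m\leq C\Delta^{m-1}=C\Gamma$, and $S_i\leq C\Delta^i$ for $i<m$. Since $\Delta/\epsilon=\Delta^{1/m}\to0$ as $\delta\to0$, the remaining mass is admissible after normalization. The claim is proved.

Let $M$ be the nonnegative matrix that propagates \eqref{eq:gaps} through one cycle. Iterating the claim from $g=(1,0,\ldots,0)^\top$ gives $\|M^jg\|_1\geq(1-C\Gamma)^j$ for all $j$. Hence the spectral radius of $M$ is at least $1-C\Gamma$.

\medskip
\emph{Step 3: the switch and the input.} Choose a path \eqref{eq:path} through all matrices used in the cycle. Let $V^*$ be a periodic input, constant between consecutive integers, such that $Q(V^*_{-t})$ runs repeatedly through the cycle as $t$ increases from $0$. Its period $T_*$ is at least $T$.

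With $\delta$ and $V^*$ fixed, approximate the rates uniformly on $[0,1]$ by strictly positive polynomials. The gap and the spectral radius of $M$ depend continuously on the rates, and so does the stationary distribution wherever the gap is positive. A sufficiently close approximation therefore has three properties:
\begin{itemize}
\item it belongs to $\mathcal{M}_n(c_0\delta,3)$,
\item the spectral radius of its matrix $M$ is at least $1-C\Gamma$, for a larger $C$,
\item its stationary distributions $\pi^0$ and $\pi^1$ at $v=0$ and $v=1$ satisfy $\pi^0_0\geq3/4$ and $\pi^1_m\geq3/4$.
\end{itemize}

For this switch let $x(t)=\Phi_{-t,0}h$ under $V^*$, so that $g(0)=\one$. Summation by parts gives
$$
F(V^1)-F(V^0)=(\pi^1-\pi^0)x(t)=\sum_{k<m}g_k(t)\sum_{i>k}(\pi^1_i-\pi^0_i)\geq\frac12\sum_{k<m}g_k(t).
$$
Let $j=\lceil t/T_*\rceil$. The total mass is nonincreasing, and the sum of the entries of a nonnegative matrix is at least its spectral radius. Hence, for small $\delta$,
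$$
\sum_{k<m}g_k(t)\geq\one^\top M^j\one\geq(1-C\Gamma)^{t/T+1}\geq\tfrac12e^{-2C\lambda t}.
$$
Finally, take $\delta=3\nu/(c_0\kappa)$, multiply all rates by $\kappa/3$, and multiply all durations by $3/\kappa$. The resulting switch lies in $\mathcal{M}_n(\nu,\kappa)$ and satisfies \eqref{eq:retain}. The bound on $\theta$ follows from $F(V^1)-F(V^0)\leq\theta(\Phi_{-t,0})\osc h$.

\subsection{Proof of Corollary \ref{cor:weights}}

The inputs in Theorem \ref{thm:example} satisfy $\|V^1-V^0\|_w=e^{-\gamma t}$. By \eqref{eq:retain},
$$
\frac{|F(V^1)-F(V^0)|}{\|V^1-V^0\|_w}\geq\tfrac14e^{(\gamma-C_n\Lambda)t},
$$
which is unbounded as $t\to\infty$.

\subsection{Proof of Corollary \ref{cor:dt}}

The first statement is a special case of Theorem \ref{thm:lower}. For the second, the interval $[3/\kappa,6/\kappa]$ contains an integer multiple of $T_s$. Write this multiple as $3/\kappa'$, so that $\kappa/2\leq\kappa'\leq\kappa$. Theorem \ref{thm:example}, applied with $\kappa'$, gives a switch in $\mathcal{M}_n(\nu,\kappa')\subset\mathcal{M}_n(\nu,\kappa)$ and a periodic input that is constant on each sampling interval. Since $\Lambda_n(\nu,\kappa')\leq C\Lambda_n(\nu,\kappa)$, the claim follows.

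\end{document}
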